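# THE FUNCTIONALS FOR WHICH A PROTO-DIFFERENTIABLE CONVEX-VALUED MAPPING HAS AN EPI-DIFFERENTIABLE SUPPORT FUNCTION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $F$ be a Lipschitz mapping between separable Banach spaces, with compact convex values. Suppose that $F$ is proto-differentiable, with convergence of distance functions, at every point of its graph above $\bar x$. We determine which sets can be the set of functionals whose support function is epi-differentiable at $\bar x$. They are exactly the cones that meet the dual ball in a weak\* $F_{\sigma\delta}$ set and, when the range space has finite dimension, are dense. In particular, for an infinite-dimensional range space, epi-differentiability can fail for all nonzero functionals at once.

*Key words and phrases:* Proto-differentiability, Epi-differentiability, Support function, Sets of convergence.

2020 *Mathematics Subject Classification.* Primary 49J53; Secondary 49J52, 52A07.

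## 1. INTRODUCTION

A convex-valued mapping $F:X\rightrightarrows Y$ can be differentiated through its graph or through its support functions $x\mapsto\sup_{y\in F(x)}\langle u,y\rangle$, $u\in Y^*$. Amahroq, Gadhi and Riahi [1] use the second method to obtain optimality conditions under the constraint $0\in F(x)$. Their Theorem 3.3 connects the two methods. It deduces epi-differentiability of a support function from convergence of the sets $t^{-1}(F(\bar x+tv)-\bar y)$, provided that these sets have equi-Lipschitz support functions.

Read as a bound on all of $Y^*$, this proviso makes the sets uniformly bounded, so for a Lipschitz mapping it forces $F(\bar x)$ to be a single point. We therefore remove it, assume convergence for *every* $\bar y\in F(\bar x)$, and ask for which $u$ epi-differentiability survives.

Theorem 3.1 answers this for Lipschitz mappings with compact convex values in separable spaces. If $\dim Y<\infty$, the surviving functionals are dense, and density is the only restriction that proto-differentiability adds. If $\dim Y=\infty$, it adds no restriction at all.

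Differentiability of support functions is the starting assumption of Demyanov, Lemaréchal and Zowe [4]. Positive results for value functions, under additional uniformity or stability assumptions, can be found in [2], [9] and [11]. The closest negative results known to us are those of Pang [10, Proposition 4.12], where a semiderivative fails to give an outer first-order approximation, and of Polovinkin [12], where the support function of a Lipschitz convex-valued mapping has no mixed derivatives. Neither concerns the set of exceptional functionals. Graphical differentiability of Lipschitz mappings is studied in [3]. Our model is the theorem of Hahn [6] and Sierpiński [14] that the convergence sets of sequences of continuous functions are the $F_{\sigma\delta}$ sets.

Section 2 fixes the notation. Section 3 states the theorem and reduces its existence part to a geometric construction. Sections 4 and 5 treat infinite and finite dimension. Section 6 completes the proof and returns to inclusion constraints.

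## 2. PRELIMINARIES

The spaces $X,Y$ are nonzero real Banach spaces, separable unless stated otherwise. Mappings have nonempty values, and "Lipschitz" refers to the Hausdorff distance. Cones contain $0$ and need not be convex. For a convex set $K$ and $y\in K$, put
$$h_K(u):=\sup_{z\in K}\langle u,z\rangle,\qquad T_K(y):=\operatorname{cl}\bigcup_{t>0}t^{-1}(K-y).$$
For $y\in F(x)$, put $D_tF_{x,y}(v):=t^{-1}(F(x+tv)-y)$.

**Definition 2.1.** $F$ satisfies *condition* (W) at $(x,y)\in\operatorname{Gr}F$ if for each $v\in X$ there is a nonempty closed set $DF_{x,y}(v)$ such that
$$\lim_{t\searrow0}d(w,D_tF_{x,y}(v))=d(w,DF_{x,y}(v))\quad\text{for all }w\in Y.$$

This is condition (3.1) of [1]. For Lipschitz $F$ it implies proto-differentiability, with proto-derivative $DF_{x,y}$. The two properties are equivalent if in addition $\dim Y<\infty$.

**Definition 2.2.** $E(F,\bar x)$ is the set of $u\in Y^*$ for which $x\mapsto h_{F(x)}(u)$ is epi-differentiable at $\bar x$, for the norm topology of $X$.

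**Lemma 2.1.** *Let $F$ be Lipschitz with bounded values. Then $u\in E(F,\bar x)$ if and only if*
$$\lim_{t\searrow0}t^{-1}\big(h_{F(\bar x+tv)}(u)-h_{F(\bar x)}(u)\big)\tag{2.1}$$
*exists for every $v$. If the values are compact, then $E(F,\bar x)$ is a cone meeting $\mathbb B_{Y^*}$ in a weak\* $F_{\sigma\delta}$ set.*

*Proof.* The quotients $\Delta_t(u,v)$ in (2.1) are equi-Lipschitz in $v$. Thus epi-convergence amounts to pointwise convergence, which can be tested on a dense sequence $(v_i)$. For compact values, $\Delta_t(\cdot,v)$ is weak\* continuous on $\mathbb B_{Y^*}$, and
$$E(F,\bar x)=\bigcap_{i,j}\bigcup_k\bigcap_{0<s,t\le1/k}\{u:|\Delta_s(u,v_i)-\Delta_t(u,v_i)|\le1/j\}.$$
The cone property follows from positive homogeneity. □

Fix a dense sequence $(a_j)_{j\ge1}$ in $\mathbb B_Y$ and set
$$|u|_0:=\sum_j2^{-j}|\langle u,a_j\rangle|\le\|u\|,\qquad S:=\{u:|u|_0=1\},\qquad S_m:=S\cap m\mathbb B_{Y^*}.$$
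We give $S$ the metric of $|\cdot|_0$. On bounded sets this norm induces the weak\* topology, so each $S_m$ is compact.

## 3. THE SET OF EPI-DIFFERENTIABLE SUPPORT FUNCTIONS

**Theorem 3.1.** *Let $X,Y$ be separable and $\bar x\in X$. For $E\subset Y^*$ the following are equivalent.*

**i)** *$E=E(F,\bar x)$ for some Lipschitz $F:X\rightrightarrows Y$ with compact convex values that satisfies* (W) *at $(\bar x,y)$ for all $y\in F(\bar x)$.*

**ii)** *$E$ is a cone, $E\cap\mathbb B_{Y^*}$ is weak\* $F_{\sigma\delta}$, and $E$ is dense in $Y^*$ if $\dim Y<\infty$.*

*When* ii) *holds, $F$ can be chosen to satisfy* (W) *on its whole graph, with*
$$DF_{\bar x,y}(v)=T_{F(\bar x)}(y)\quad\text{for all }y\in F(\bar x),\ v\in X.\tag{3.1}$$

By (3.1), the proto-derivatives above $\bar x$ are those of a constant mapping. We shall obtain $F$ from small enlargements of one set, which the functionals detect but no fixed point of the set does.

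**Definition 3.1.** Let $K,K_1,K_2,\dots$ be compact convex subsets of $Y$, let $t_k>0$, and put $g_k:=(h_{K_k}-h_K)/t_k$. This system is *admissible for a cone $E$* if the following hold.

- **(A1)** $K\subset K_k\subset K+t_k\mathbb B_Y$ and $t_{k+1}\le t_k/4$.
- **(A2)** For all $y\in K$ and $R>0$,
$$\sup\{d(w,T_K(y)):\|w\|\le R,\ y+t_kw\in K_k\}\to0.$$
- **(A3)** There is $c>0$ such that, for each $u\ne0$, either $\limsup g_k(u)>c\|u\|$, or else $u\in E$ and $g_k(u)\to0$.
- **(A4)** There are $\tau_k\ge0$, $\tau_k\to0$, such that the sets $V_k:=\{u\in S:g_k(u)>\tau_k\|u\|\}$ satisfy $\operatorname{diam}(V_k\cap S_m)\to0$ for each $m$.

**Lemma 3.2.** *Assume* (A1) *and* (A2)*, and let $c_k\in[0,1]$. There is a $1$-Lipschitz $F:\mathbb R\rightrightarrows Y$ with compact convex values and $F(0)=K$, satisfying* (W) *on its graph and (3.1) at $\bar x=0$, such that*
$$E(F,0)=\{u:c_kg_k(u)\to0\}.$$

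*Proof.* The intervals $[t_k,3t_k]$ are disjoint. Put $F(x):=K$ outside them. On the $k$-th interval put
$$\theta(x):=c_k\big(1-|x-2t_k|/t_k\big),\qquad F(x):=(1-\theta(x))K+\theta(x)K_k .$$
There $h_{F(x)}(u)-h_K(u)=\theta(x)t_kg_k(u)$, with $0\le g_k(u)\le\|u\|$, so $F$ is $1$-Lipschitz. The quotient $(h_{F(x)}(u)-h_K(u))/x$ is nonnegative and vanishes outside the intervals. Its maximum on the $k$-th interval is $c_kg_k(u)/2$. This identifies $E(F,0)$.

The sets $(1-\theta)K+\theta K_k$ increase with $\theta$, and $\theta(\cdot)$ is concave on each interval. Hence, unless $x=0$ and $v>0$, the mapping $t\mapsto F(x+tv)$ has convex graph on some $[0,t']$. Its difference quotients then increase as $t\searrow0$, and their distance functions converge to that of the closure of their union. For $x=0$ and $v\le0$ this closure is $T_K(y)$.

Now let $x=0$ and $v>0$. Since $F(tv)\supset K$, we have
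$$\limsup_{t\searrow0} d(w,D_tF_{0,y}(v))\le d(w,T_K(y)).$$
Either $F(tv)=K$, or $tv\in[t_k,3t_k]$ and $F(tv)\subset K_k$. By (A2), any bounded choice $w_t\in D_tF_{0,y}(v)$ therefore satisfies $d(w_t,T_K(y))\to0$. Taking $w_t$ almost nearest to $w$ gives the opposite inequality for the lower limit. □

**Lemma 3.3.** *Let $E$ be a cone meeting $\mathbb B_{Y^*}$ in a weak\* $F_{\sigma\delta}$ set. For every system admissible for $E$, there are $c_k\in[0,1]$ with $E=\{u:c_kg_k(u)\to0\}$.*

*Proof.* Write $S\setminus E=\bigcup_{i\ge1}A_i$, where each $A_i$ is a $G_\delta$ subset of some $S_m$. It suffices to find sets $J^i\subset\mathbb N$ such that:

- for $u\in A_i$, $g_k(u)>c$ for infinitely many $k\in J^i$;
- for $u\in S\cap E$, $g_k(u)\to0$ along $J^i$ (vacuously if $J^i$ is finite).

Indeed, we then take $c_k:=1/\min\{i:k\in J^i\}$, with $c_k:=0$ if there is no such $i$.

Fix $i$ and write $A_i=\bigcap_nO_n$, with $O_n$ decreasing and open in $S_m$. The sets $U_k:=\{u\in S_m:g_k(u)>c\}$ are open in $S_m$. Put
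$$L_n:=\{k\ge n:\ m\tau_k\le c,\ V_k\cap S_m\subset O_n\},\qquad G_n:=\bigcup_{k\in L_n}U_k .$$
Note that $U_k\subset V_k$ whenever $m\tau_k\le c$. By (A3) and (A4), every $u\in O_n$ with $g_k(u)\not\to0$ belongs to $G_n$. In particular $A_i\subset G_n$.

Write $G_n$ as a union of compact sets $C_{n,j}$, $j\in\mathbb N$, forming a locally finite family in $G_n$. Cover each $C_{n,j}$ by finitely many sets $U_k$, $k\in L_n$, that meet it. Let $J_n$ consist of all indices so chosen, and let $J^i:=\bigcup_nJ_n$. The first requirement holds because the indices in $J_n$ are at least $n$.

Suppose that the second fails at $u\in S\cap E$. Then $u\in V_k$ for infinitely many $k\in J^i$. These $V_k$ meet the compact set $S_m$, so (A4), applied with an index at least $\max(m,\|u\|)$, gives $u\in S_m$. Since $u\notin A_i$, it lies in only finitely many $O_n$. Thus infinitely many of these $k$ belong to one $J_n$, with $u\in O_n$ and hence $u\in G_n$. The corresponding sets $V_k\cap S_m$ shrink to $u$ and meet sets $C_{n,j}$ with $j\to\infty$. This contradicts local finiteness. □

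## 4. INFINITE-DIMENSIONAL RANGE SPACES

**Proposition 4.1.** *If $\dim Y=\infty$, there is a system that is admissible for every cone and satisfies $\limsup g_k(u)=\|u\|$ for all $u$.*

We first need well-separated vectors such that each functional is small on one of them. Dvoretzky's theorem serves a similar purpose in the study of weak cluster points; see [7].

**Lemma 4.2.** *Let $\dim Y=\infty$, let $H\subset Y$ be a finite-dimensional subspace, and let $A$ be a finite set. There are biorthogonal $x_\alpha\in Y$, $x_\alpha^*\in H^\perp$ $(\alpha\in A)$ with $\|x_\alpha\|\le2$, $\|x^*_\alpha\|\le3$ and*
$$\sum_\alpha\langle u,x_\alpha\rangle^2\le4\|u\|^2\quad\text{for all }u\in Y^*.$$

*Proof.* Intersect the kernels of finitely many functionals that norm $H$ within a factor $2$. This gives a finite-codimensional subspace $Y_1$ with $\|e\|\le2\|e+y\|$, and hence $\|y\|\le3\|e+y\|$, for $e\in H$ and $y\in Y_1$. Dvoretzky's theorem [5] provides $x_\alpha\in Y_1$ with
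$$\|\xi\|_2\le\Big\|\sum_\alpha\xi_\alpha x_\alpha\Big\|\le2\|\xi\|_2\quad(\xi\in\mathbb R^A).$$
The upper bound gives the required inequality by duality. The functional $e+\sum_\gamma\xi_\gamma x_\gamma\mapsto\xi_\alpha$ has norm at most $3$, and we let $x_\alpha^*$ be a Hahn–Banach extension of it. □

*Proof of Proposition 4.1.* **Construction.** Let $I_n$ be the set of sign vectors $s=(s_0,s_1,\dots,s_{4n^4})$. Put $\Omega_n:=I_1\times\dots\times I_n$, with $\Omega_0$ a point, and $\Omega:=\prod_nI_n$. Functions on $\Omega_n$ are regarded as functions on the compact space $\Omega$. The cylinder of $\sigma\in\Omega_n$ is written $[\sigma]$.

We construct numbers $\eta_n>0$ and linearly independent families $p_n:\Omega_n\to Y$, starting with $\eta_0=1$ and any $p_0\neq0$. Given $p_{n-1}$, choose functionals $e^*_\sigma$ $(\sigma\in\Omega_{n-1})$ biorthogonal to it, and then $\varepsilon_n>0$ with
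$$\varepsilon_n\le\eta_{n-1}/12,\qquad\varepsilon_n\max_\sigma\|e_\sigma^*\|\le1/n .$$
Apply Lemma 4.2 to $A_n:=\Omega_{n-1}\times\{1,\dots,4n^4\}$ and to the span $H$ of $a_n$ and the values of $p_{n-1}$. Choose $t_\alpha>0$ $(\alpha\in A_n)$, any two differing by a factor of at least $4$, with $2n\sum_\alpha t_\alpha\le\varepsilon_n$. Set $\eta_n:=n^{-1}\min_{\alpha\in A_n}t_\alpha$ and
$$q_n(\sigma,s):=p_{n-1}(\sigma)+\varepsilon_ns_0a_n+n\sum_{i\ge1}s_i\,t_{\sigma,i}\,x_{\sigma,i}.$$
Let $p_n$ be a linearly independent family within $\eta_n/2$ of $q_n$.

We have $\|p_n-p_{n-1}\|_\infty\le3\varepsilon_n$ and $\varepsilon_{n+1}\le\eta_n/12\le\varepsilon_n/24$. So $p_n$ converges uniformly to a continuous $p:\Omega\to Y$, and
$$\|p-q_n\|_\infty\le\eta_n,\qquad\|p-p_{n-1}\|_\infty\le3\varepsilon_n.\tag{4.1}$$

Let $K$ be the closed convex hull of $p(\Omega)$. It consists of the integrals $\int p\,d\mu$, with $\mu$ a probability measure on $\Omega$. For $\alpha=(\sigma,i)\in A_n$, let $\chi_\alpha$ equal the sign $s_i$ of the $n$-th coordinate on $[\sigma]$, and $0$ elsewhere. Define the compact convex sets
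$$Z_\alpha:=\Big\{\int p\,d\zeta:\ \zeta\text{ a probability measure on }[\sigma],\ \int\chi_\alpha\,d\zeta=0\Big\}\subset K,$$
$$W_n:=\operatorname{co}\{0,a_1,\dots,a_n\},\qquad K_\alpha:=\operatorname{co}\big(K\cup(Z_\alpha+t_\alpha W_n)\big).$$
List $\bigcup_nA_n$ in decreasing order of $t_\alpha$. Then (A1) holds, and
$$g_\alpha(u)=\max\Big\{0,\ h_{W_n}(u)-\frac{h_K(u)-h_{Z_\alpha}(u)}{t_\alpha}\Big\}.\tag{4.2}$$

**Proof of (A2).** Fix $y=\int p\,d\mu$. Let $\alpha=(\sigma,i)\in A_n$, $\|w\|\le R$ and $y+t_\alpha w\in K_\alpha$. Then
$$y+t_\alpha w=y'+\lambda t_\alpha w',\qquad y'=\int p\,d\nu,\qquad\nu=(1-\lambda)\kappa+\lambda\zeta,$$
where $\lambda\in[0,1]$, $\|w'\|\le1$, $\kappa$ is a probability measure, and $\zeta$ is as in the definition of $Z_\alpha$. Consequently $\|y'-y\|\le(R+1)t_\alpha$ and
$$d(w,T_K(y))\le\lambda\le\nu[\sigma]-\Big|\int\chi_\alpha\,d\nu\Big|.$$

The functionals $e_\sigma^*$ and $x_\alpha^*/(nt_\alpha)$ have norm at most $3/(nt_\alpha)$. By (4.1), their compositions with $p$ are uniformly within $3/n$ of $1_{[\sigma]}$ and $\chi_\alpha$, respectively. Applying them to $y'-y$ gives
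$$\lambda\le\mu[\sigma]-\Big|\int\chi_\alpha\,d\mu\Big|+\frac{18+6R}n=2\min(m_+,m_-)+\frac{18+6R}n,$$
where $m_\pm:=\mu\{\chi_\alpha=\pm1\}$.

Let $\pi_n$ be the $\mu\otimes\mu$-measure of the pairs that first differ in the $n$-th coordinate. Then $m_+m_-\le\pi_n$ and $\sum_n\pi_n\le1$. Hence $\lambda\le2\sqrt{\pi_n}+(18+6R)/n\to0$, uniformly in $\alpha\in A_n$ and in $w$.

**Proof of (A3).** Let $\beta\in\Omega$ maximize $\langle u,p\rangle$. Fix $n$, and let $\sigma\in\Omega_{n-1}$ be the initial segment of $\beta$. By Lemma 4.2, some $\alpha=(\sigma,i)$ has $|\langle u,x_\alpha\rangle|\le\|u\|/n^2$. Obtain $\beta'$ from $\beta$ by reversing $s_i$ in the $n$-th coordinate. The midpoint of $p(\beta)$ and $p(\beta')$ lies in $Z_\alpha$, so (4.1) gives
$$h_K(u)-h_{Z_\alpha}(u)\le nt_\alpha|\langle u,x_\alpha\rangle|+\eta_n\|u\|\le2t_\alpha\|u\|/n.\tag{4.3}$$
Since $h_{W_n}(u)\to\|u\|$, (4.2) yields $\limsup g_\alpha(u)=\|u\|$.

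**Proof of (A4), with $\tau_\alpha=0$.** Let $\alpha=(\sigma,i)\in A_n$ and $g_\alpha(u)>0$. By (4.2), some $\beta\in[\sigma]$ has $\langle u,p(\beta)\rangle\ge h_K(u)-t_\alpha\|u\|$. For $j<n$, let $s^j(\sigma)$ be the sign $s_0$ in the $j$-th coordinate of $\sigma$. Reversing this sign in $\beta$ and using (4.1), we get
$$2\varepsilon_js^j(\sigma)\langle u,a_j\rangle\ge-(t_\alpha+2\eta_j)\|u\|.$$
Since $t_\alpha\le\eta_j\le\varepsilon_j/(2j)$, it follows that
$$s^j(\sigma)\langle u,a_j\rangle\ge-\|u\|/j\qquad(j<n).\tag{4.4}$$

If (A4) failed for some $m$, compactness would give a sequence of distinct indices $\alpha$ and points $u_\alpha,u'_\alpha\in V_\alpha\cap S_m$ converging to distinct $u,u'\in S_m$. These limits are not positive multiples of each other. So some $j$ satisfies $\langle u,a_j\rangle>m/j$ and $\langle u',a_j\rangle<-m/j$. Then (4.4) eventually fails for $u_\alpha$ or for $u'_\alpha$, whichever sign $s^j(\sigma)$ has. □

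## 5. FINITE-DIMENSIONAL RANGE SPACES

In this section $Y=Y^*=\mathbb R^q$. We may use the Euclidean norm, since the statements of Theorem 3.1 do not depend on the norm in finite dimension.

**Proposition 5.1.** *Let $X$ be separable, and let $F:X\rightrightarrows\mathbb R^q$ be Lipschitz with compact convex values. Suppose that* (W) *holds at $(\bar x,y)$ for all $y\in K:=F(\bar x)$. Write $K^u$ for the set of maximizers of $u$ on $K$. Then, for a dense set of $u$, the limit (2.1) exists for all $v$ and equals*
$$\Pi(u,v):=\sup\{\langle u,w\rangle:\ y\in K^u,\ w\in DF_{\bar x,y}(v)\}.$$

The proof rests on a lemma about a closed proper convex function $\varphi$ on $\mathbb R^q$. Call $(a,b)\in\operatorname{Gr}\partial\varphi$ *stable* if $\partial\varphi(a)\subset\liminf\partial\varphi(a^j)$ whenever $(a^j,b^j)\to(a,b)$ in this graph. A closed-valued outer semicontinuous mapping is continuous outside a meager subset of its domain [13, Theorem 5.55]. Hence the stable points are residual in the graph.

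**Lemma 5.2.** *If $(a,b)$ is stable, then so is $(a,b')$ for every $b'\in\operatorname{ri}\partial\varphi(a)$.*

*Proof.* Let $\pi$ be the orthogonal projection onto $V:=\operatorname{span}(\partial\varphi(a)-b)$, and let $(a^j,b^j)\to(a,b')$ in the graph. The closed convex function
$$z\mapsto\varphi^*(z)-\langle a,z\rangle+\tfrac12\|\pi(z-b)\|^2$$
has $b$ as its only minimizer. With $a^j$ in place of $a$, it therefore has minimizers $z^j\to b$ for large $j$. Put $\tilde a^j:=a^j-\pi(z^j-b)$. Then $(\tilde a^j,z^j)$ lies in the graph and tends to $(a,b)$.

By stability, the convex sets $\pi\partial\varphi(\tilde a^j)$ eventually contain a fixed neighborhood of $\pi b'$ in $V$. Monotonicity gives $\langle\tilde a^j-a^j,z-b^j\rangle\ge0$ for all $z\in\partial\varphi(\tilde a^j)$. As $\tilde a^j-a^j\in V$ and $b^j\to b'$, we get $\tilde a^j=a^j$ for large $j$. Thus $\partial\varphi(a)\subset\liminf\partial\varphi(a^j)$. □

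*Proof of Proposition 5.1.* Let $N(y)$ be the normal cone to $K$ at $y$, and consider the closed set
$$M:=\{(y,u):y\in K^u\}=\{(y,u):u\in N(y)\}.$$
Call a point of $M$ *face-stable* if it is stable for $u\mapsto K^u=\partial h_K(u)$, and *normal-stable* if it is stable for $y\mapsto N(y)$. The face-stable points form a residual subset $M_1$ of $M$, on which $K^u$ varies continuously in the Hausdorff distance.

**Step 1: choice of a point of $M$.** For $v\in X$ and $w\in Y$, put
$$Q_t(u;v,w):=\min_{y\in K^u}d(w,D_tF_{\bar x,y}(v)),\qquad Q(u;v,w):=\inf_{y\in K^u}d(w,DF_{\bar x,y}(v)).$$
The functions being minimized in $Q_t$ are convex in $y$, nonnegative, uniformly bounded and pointwise convergent. For $y_*\in\operatorname{ri}K^u$ and $0<\delta<1$, they converge uniformly on $(1-\delta)K^u+\delta y_*$. Restricting to that set raises their minima by $O(\delta)$. Thus $Q_t\to Q$ pointwise.

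Each $Q_t$ is continuous on the Baire space $M_1$. For $\varepsilon>0$, the closed sets on which $|Q_s-Q_t|\le\varepsilon$ for all $s,t\le1/k$ cover $M_1$ as $k$ varies, so their interiors have dense union. Use countably many $\varepsilon$ and a countable dense set of pairs $(v,w)$, in which variables the $Q_t$ are equi-Lipschitz. This gives a residual set of $(y_0,u_0)\in M_1$ such that, for all $v,w$,
$$Q_{t_j}(u_j;v,w)\to Q(u_0;v,w)\quad\text{if }t_j\searrow0\text{ and }(y_j,u_j)\to(y_0,u_0)\text{ in }M_1.\tag{5.1}$$

Take such a point that is also normal-stable. The functionals $u_0$ so obtained are dense. Put $\Phi:=K^{u_0}$ and $N_0:=N(y_0)$. It suffices to prove the formula for all $u\in\operatorname{ri}N_0$.

**Step 2: consequences of stability.** The cone $N(y)$ is the same for all $y\in\operatorname{ri}\Phi$, and it lies in $N_0$. Letting $y\to y_0$ and using normal-stability shows that it equals $N_0$. Symmetrically, $K^u=\Phi$ for all $u\in\operatorname{ri}N_0$.

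Let $\hat y\in\operatorname{ri}\Phi$. By Lemma 5.2, $(\hat y,u_0)$ is face-stable. Hence
$$(y_j,u_j)\to(\hat y,u_0)\text{ in }M\ \Longrightarrow\ \text{there are }y_j'\in\operatorname{ri}K^{u_j}\text{ with }y'_j\to y_0.\tag{5.2}$$
Here $N(y_j')\subset N(y_j)$, so $(\hat y,u_0)$ is normal-stable too. By Lemma 5.2, all points of $\operatorname{ri}\Phi\times\operatorname{ri}N_0$ are normal-stable.

**Step 3: the derivative.** Fix $u\in\operatorname{ri}N_0$ and $v\in X$. By (W), the lower limit in (2.1) is at least $\Pi(u,v)$. Let $t_j\searrow0$ realize the upper limit $\ell$, and fix $0<\delta<1$.

Form $z_j\in F(\bar x+t_jv)$ by giving weight $1-\delta$ to a maximizer of $u$ on this set, and weight $\delta$ to its point nearest to a fixed point of $\operatorname{ri}\Phi$. Along a subsequence, $z_j\to\hat y\in\operatorname{ri}\Phi$. If $L$ is the Lipschitz constant of $F$, then
$$\liminf t_j^{-1}\big(\langle u,z_j\rangle-h_K(u)\big)\ge(1-\delta)\ell-\delta L\|u\|\|v\|.\tag{5.3}$$

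Let $k_j$ be the point of $K$ nearest to $z_j$. Both $\|k_j-z_j\|$ and $h_K(u)-\langle u,k_j\rangle$ are $O(t_j)$. Choose $\eta>0$ with $N_0\cap(u+\eta\mathbb B)\subset\operatorname{ri}N_0$, and let $y_j$ maximize $\langle u,y\rangle-\eta\|y-k_j\|$ on $K$. Then $\|y_j-z_j\|=O(t_j)$, and $N(y_j)$ meets $u+\eta\mathbb B$. A subsequence of the normals so obtained converges to a point of $\operatorname{ri}N_0$. By Step 2, there are then $u_j\in N(y_j)$ with $u_j\to u_0$.

After moving $(y_j,u_j)$ by at most $t_j$, we may assume that it belongs to $M_1$. Along a further subsequence, $(z_j-y_j)/t_j$ converges to some $w$, and so $Q_{t_j}(u_j;v,w)\to0$.

Take $y_j'$ from (5.2). Lemma 5.2 gives $(y_j',u_j)\in M_1$, so $Q(u_0;v,w)=0$ by (5.1). Since $K^u=K^{u_0}$, this implies $\langle u,w\rangle\le\Pi(u,v)$. On the other hand $\langle u,y_j\rangle\le h_K(u)$, so $\langle u,w\rangle$ is at least the right side of (5.3). Letting $\delta\to0$ gives $\ell\le\Pi(u,v)$. □

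We now show that nothing beyond density can be required.

**Proposition 5.3.** *If $q\ge2$, every dense cone $E\subset\mathbb R^q$ has an admissible system.*

*Proof.* We truncate a polytope repeatedly. On the side of the normals, the procedure is the longest-edge bisection of [8].

**Construction.** Choose a polytope $P_0\subset\rho\mathbb B$ defined by finitely many constraints $\langle d_l,y\rangle\le b_l=1$, indexed by $l\le0$, with unit vectors $d_l\in E$. Put $\varepsilon_0=1$, and write $t_k:=4\rho\varepsilon_k$ throughout. Step $k\ge1$ adds the constraint of index $k$.

Two constraints are *adjacent* in $P_k$ if both are active at some point of $P_k$. Let $\Delta_k$ be the largest value of $\|d_i-d_j\|$ over adjacent pairs. It is positive because $q\ge2$. For a convex body $P$, let $\omega(P)$ be the largest distance between two unit normals at a common point.

At step $k$, take adjacent $i,j$ attaining $\Delta_{k-1}$, and let $\Phi_k$ be the face of $P_{k-1}$ where both are active. Put $\bar d:=(d_i+d_j)/2$, $\bar b:=(b_i+b_j)/2$ and
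$$P_{k-1}(s):=\{y\in P_{k-1}:\langle\bar d,y\rangle\le\bar b-s\},\qquad s\ge0.$$
These sets are parallel slices of a polytope in $\mathbb R^{q+1}$. Between consecutive vertex heights, such slices are Minkowski combinations of the two end slices. So there are $\bar s>0$ and a function $\psi_k\ge0$ with
$$h_{P_{k-1}(s)}=h_{P_{k-1}}-s\psi_k\qquad(0\le s\le\bar s).\tag{5.4}$$

Choose $0<\varepsilon_k\le\min\{\bar s/2,\ \varepsilon_{k-1}/(4k)\}$ so small that, with $C_k:=\{y\in P_{k-1}:\langle\bar d,y\rangle\ge\bar b-2\varepsilon_k\}$:

- **(a)** every constraint of $P_{k-1}$ that is active somewhere on $C_k$ is active somewhere on $\Phi_k$;
- **(b)** $C_k\subset\Phi_k+r_k\mathbb B$, where $r_k:=t_{k-1}/(4k)$;
- **(c)** $\omega(P)\le\omega(P_{k-1})+1/k$ for every convex body $P$ within Hausdorff distance $t_k$ of $P_{k-1}$.

Conditions (a) and (b) can be met because $C_k$ shrinks to $\Phi_k$ as $\varepsilon_k\to0$. Condition (c) can be met because limits of normals are normals.

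Finally, choose $d_k\in E$ with
$$\|d_k-\bar d\|\le\min\{\varepsilon_k/(2\rho),\ \Delta_{k-1}/100\}.$$
Put $b_k:=\bar b-\varepsilon_k$ and $P_k:=\{y\in P_{k-1}:\langle d_k,y\rangle\le b_k\}$. The new constraint removes $\Phi_k$, and it is strict on $P_{k-1}\setminus C_k$. Our system is
$$K:=\bigcap_kP_k,\qquad K_k:=P_{k-1}.$$

**Proof of (A1), and smoothness of $K$.** Since $\sum_{k\ge1}\varepsilon_k\le1/3$, all $b_l\ge1/2$ and $\|d_l\|\le2$. Thus $K\supset\frac14\mathbb B$. Each constraint is active somewhere when introduced, so $\|d_l\|\ge1/(2\rho)$. Also
$$P_{k-1}\subset(1+3\varepsilon_k)P_k\subset P_k+3\rho\varepsilon_k\mathbb B.$$
Summing gives (A1).

If $l$ is adjacent to $k$ in $P_k$, then (a) shows that $d_l$ is within $\Delta_{k-1}$ of both $d_i$ and $d_j$. The parallelogram law gives $\|d_l-\bar d\|\le\frac{\sqrt3}2\Delta_{k-1}$, so $\|d_l-d_k\|\le0.9\,\Delta_{k-1}$. Each step therefore destroys a longest adjacent pair and creates only pairs at most $0.9$ times as long. Hence $\Delta_k\searrow0$ and $\omega(P_k)\to0$. By (c), $K$ has a unique unit normal at each boundary point.

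**Proof of (A2).** Only points $y\in\partial K$ need attention. We claim that $d(y,\partial P_{k-1})\le t_k/k$ for all large $k$.

Suppose that this inequality fails for some $k$. Then, within distance $t_k/k$ of $y$, only constraint $k$ can be active on $P_k$. Each later face $\Phi_l$ has two active constraints. By (b) and induction on $l>k$, only constraint $k$ can be active on $P_l$ within distance
$$t_k/k-(r_{k+1}+\dots+r_l)\ge t_k/(2k)$$
of $y$. Since $d(y,\partial P_l)\to0$, constraint $k$ is active at $y$ itself. Then $y\in\partial P_l$ for all $l\ge k$, which proves the claim.

Let $\nu_k$ be a unit normal to $P_{k-1}$ at a boundary point nearest to $y$. Then $\nu_k$ tends to the unit normal $\nu$ of $K$ at $y$. For large $k$, the conditions $y+t_kw\in P_{k-1}$ and $\|w\|\le R$ imply
$$\langle\nu,w\rangle\le1/k+R\|\nu-\nu_k\|.$$
As $T_K(y)=\{w:\langle\nu,w\rangle\le0\}$, (A2) follows.

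**Proof of (A3).** Let $\|u\|=1$. At a maximizer of $u$ on $P_k$, write $u=\sum\lambda_ld_l$, with $\lambda_l\ge0$ and at most $q$ active constraints. Some index $l(k)$ has $\lambda_{l(k)}\ge1/(2q)$. Since $\Delta_k\to0$, the direction of $d_{l(k)}$ tends to $u$.

Suppose that $l(k)$ takes one value $l$ infinitely often. Then $u$ is a positive multiple of $d_l\in E$, and $h_K(d_l)=b_l$. So $u\in E$ and $g_k(u)=0$ for large $k$.

Otherwise $l=l(k)\to\infty$. Let $y$ maximize $u$ on $P_{l-1}(2\varepsilon_l)$. Then $\langle d_l,y\rangle\le b_l-\varepsilon_l/2$. In particular $y\in P_l$, so some $y'\in K$ lies within $t_{l+1}=o(\varepsilon_l)$ of $y$. The representation of $u$ gives
$$\langle u,y'\rangle\le h_{P_k}(u)-\frac{b_l-\langle d_l,y'\rangle}{2q}\le h_{P_{l-1}}(u)-\frac{\varepsilon_l}{4q}+o(\varepsilon_l).$$
By (5.4), $\psi_l(u)\ge1/(8q)-o(1)$. Since $K\subset P_{l-1}(\varepsilon_l/2)$, a second use of (5.4) gives $g_l(u)\ge\psi_l(u)/(8\rho)$. Thus (A3) holds with $c=1/(65q\rho)$.

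**Proof of (A4).** Put $\tau_k:=t_{k+1}/t_k\to0$. If $g_k(u)>\tau_k\|u\|$, then $h_{P_{k-1}}(u)>h_{P_k}(u)$, so $u$ attains its maximum over $P_{k-1}$ in $C_k$. By (a), $u$ is a nonnegative combination of vectors within $\Delta_{k-1}$ of $d_k$. Since $\|d_k\|\ge1/(2\rho)$ and $\Delta_{k-1}\to0$, the diameter of $V_k$ tends to $0$. □

## 6. PROOF OF THE THEOREM AND CONSEQUENCES

*Proof of Theorem 3.1.* Lemma 2.1 and Proposition 5.1 show that i) implies ii).

Assume ii). If $\dim Y=1$, then $E=Y^*$ and a constant mapping suffices. Otherwise Proposition 4.1 or 5.3 provides an admissible system. Lemmas 3.3 and 3.2 then give a mapping $F_0:\mathbb R\rightrightarrows Y$ with all the required properties at $0$. Take $F(x):=F_0(\langle x^*,x-\bar x\rangle)$, with any nonzero $x^*\in X^*$. □

In finite dimension, $E(F,\bar x)$ can thus be any dense countable union of rays. In infinite dimension it can be $\{0\}$. If compactness of the values is relaxed, this last example extends to nonseparable spaces, and so to every infinite-dimensional range space allowed in [1].

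**Corollary 6.1.** *Let $Y$ be any infinite-dimensional Banach space. There is a $1$-Lipschitz $F:\mathbb R\rightrightarrows Y$ with closed bounded convex values, compact if $Y$ is separable, that satisfies* (W) *on its graph and (3.1) at $0$, and such that for every $u\in Y^*$*
$$\liminf_{t\searrow0}\frac{h_{F(t)}(u)-h_{F(0)}(u)}t=0,\qquad\limsup_{t\searrow0}\frac{h_{F(t)}(u)-h_{F(0)}(u)}t=\frac{\|u\|}2.$$

*Proof.* For separable $Y$, use Proposition 4.1 and the mapping of Lemma 3.2 with $c_k=1$.

In general, construct $K$ and $Z_\alpha$ in a closed separable infinite-dimensional subspace, and replace $W_n$ by $\mathbb B_Y$. The sets $K_\alpha$ and $F(x)$ are closed because $K$ and $Z_\alpha$ are compact. The proofs of (A1), (A2), (4.2), (4.3) and of Lemma 3.2 are unchanged, except that the values need not be compact. □

**Remark 6.2.** In Corollary 6.1, translate $F$ so that $0$ is a support point of $F(0)$. Then $0\in F(x)$ for all $x$, so $\bar x=0$ is regular in the sense of [1, Definition 4.1], and the multiplier set $I(\bar x)$ of [1] contains nonzero elements. Yet $C_F(u,\cdot)=-h_{F(\cdot)}(-u)$ is epi-differentiable at $\bar x$ for no $u\ne0$. Hence, when $\dim Y=\infty$, Lipschitz continuity, regularity and (W) do not yield the epi-differentiability assumed in [1, Section 4] for even one nonzero multiplier.
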